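# NoGo races on a fixed graph are EXPTIME-complete when liberties are counted in binary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke, Davies, and Tennenhouse observed that a NoGo position in which every empty point just separates one Black group from one White group is a game of Coins-are-Lava. We ask whether, once the arrangement of the groups is fixed, the winner of such a position can always be found by counting liberties. It cannot. There is a single arrangement, realisable on the square grid, on which deciding the winner from liberty counts given in binary is EXPTIME-complete, under both normal and misère play. On other fixed arrangements, with counts growing linearly in $n$, Black wins exactly when $n$ is prime, or it is undecidable from the initial counts whether Black wins for some $n$. We also deduce that Nimstring and Strings-and-Coins are EXPTIME-complete on fixed graphs with edge multiplicities in binary.

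## 1 Introduction

A Go player who meets a capturing race does not usually read it out move by move. They recognise the arrangement of the groups, count the liberties of each kind, and apply a formula [12, 13]. We ask whether the same can be done in NoGo, the variant of Go in which capturing is forbidden.

NoGo is played on the vertices, or *points*, of a graph, usually a square grid. A *group* is a maximal connected set of stones of one colour, and an empty point next to it is one of its *liberties*. Black and White alternately put down one stone of their own colour, and may never leave any group without a liberty. Having no legal move is a loss under normal play and a win under misère play. Throughout, Black moves first.

Burke and Hearn [4] proved that NoGo is PSPACE-complete on planar graphs. Burke, Davies, and Tennenhouse [3] extended this to the square grid under both conventions, and to subcubic graphs under normal play. Their subcubic positions have a special form. Call a position a *race* if every empty point is adjacent to exactly one Black group, exactly one White group, and no empty point. The *liberty graph* of a race has a vertex for each group, and an edge between two groups that share a liberty. The *width* of an edge is the number of liberties shared.

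A move in a race, by either player, merges no groups and lowers one width by one. So, as observed in [3], a race is a position of Demaine and Diomidova's impartial game Coins-are-Lava [6]. In that game, the vertices are *coins*, and an edge of width $w$ is a *rope* of $w$ *strings*. A move cuts one string, and the last string at a coin may not be cut.

The winning strategies for the races in [3] consist of majority counts followed by a parity count, and the hardness comes from letting the graph grow. One might therefore expect every fixed liberty graph to have a formula, built from comparisons and congruences of the widths, that names the winner. We know of no earlier work on this question. Our main result answers it negatively.

**Theorem 1.1.** *There is a connected planar bipartite graph $\Gamma$ such that, under both normal and misère play, it is EXPTIME-complete to decide whether Black wins a race with liberty graph $\Gamma$, given its widths in binary. Every choice of positive widths on $\Gamma$ occurs in a race on a square grid.*

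Since $\mathsf{P}\ne\mathsf{EXPTIME}$, this unconditionally rules out any formula for $\Gamma$ that can be evaluated in polynomial time. The binary encoding is essential: on a fixed graph, exhaustive search takes time polynomial in the widths themselves. The theorem also gives EXPTIME-completeness for Nimstring and Strings-and-Coins with binary widths (Corollary 2.3). The previous lower bound for these games, and for Coins-are-Lava, was PSPACE-hardness with an unbounded number of coins [3, 6].

One could still hope for a pattern when the liberty counts grow at steady rates. Is the sequence of winners at least eventually periodic? This fails too.

**Theorem 1.2.** *Fix normal or misère play.*

*(a) There are a connected planar bipartite graph, a vector $a$ of positive widths on it, and a non-negative integer vector $b$, such that for $n\ge0$, Black wins the race with widths $a+nb$ if and only if $n$ is prime.*

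*(b) There are a connected planar bipartite graph and a non-negative integer vector $b$ for which it is undecidable, given positive widths $a$, whether Black wins the race with widths $a+nb$ for some $n\ge0$.*

Games on a fixed number of heaps are known to be able to compute. Fink [7] and Larsson and Wästlund [10] proved undecidability results for them, and Gurvich and Vyalyi [8] gave one that needs exponential time. In those games the program is written into a specially designed set of moves, which may add to some heaps while taking from others. Here, the rules are given, and every move takes one unit from one heap. The analogue of a race in which the first capture wins is the game Seki of Andrade, Borys, Gurvich, and Rudolf [2], which we do not treat.

We prove both theorems by simulating two-player counter programs. Since no width can increase, we store each counter as a difference of widths at one coin. The main difficulty is that either player may cut any rope, and the position records neither who cut a string nor when. We therefore build a gadget with which either player can challenge an incorrect move, and which neither can profitably prepare in advance. The verdict is then evaluated by ropes of rapidly increasing widths. This last step extends the wires of [6] and the two-level majority construction of [3] to planar circuits.

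## 2 Hardness on the square grid

A *counter game* is a finite list of instructions acting on finitely many counters, which hold non-negative integers. Each instruction has one of the following forms, where $\ell'$ and $\ell''$ are instructions.

- Add 1 to counter $i$ and go to $\ell'$.
- Test counter $i$: if it is zero, go to $\ell'$; otherwise subtract 1 and go to $\ell''$.
- A named player chooses whether to go to $\ell'$ or $\ell''$.
- A named player wins.

Play starts at the first instruction, with a vector $x$ in the counters. A player $P$ *wins within $T$ steps* if $P$ can force an instruction declaring $P$ the winner to be among the first $T$ executed. We always write $P'$ for the opponent of $P$. We defer the proof of the following lemma to Sections 3 and 4.

**Lemma 2.1.** *For every counter game there is a connected planar bipartite graph $\Gamma$ with the following property. For each play convention, there is an affine map $\Phi$ with non-negative integer coefficients, taking pairs $(x,T)$ with $T\ge1$ to positive widths on $\Gamma$, such that if $P$ wins from $x$ within $T$ steps, then $P$ wins Coins-are-Lava with widths $\Phi(x,T)$.*

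We also need to draw these positions on a board without creating extra groups.

**Lemma 2.2.** *Let $\Gamma$ be a fixed connected planar bipartite graph with at least three vertices. Any positive widths on $\Gamma$, with maximum $M$, occur in a race with liberty graph $\Gamma$ on a square grid of side $O(M)$.*

*Proof.* Embed $\Gamma$ in the plane, and colour its partite sets Black and White. While some face has length at least six, add an edge between its first and fourth corners, allowing parallel edges. The result is bipartite and all its faces have length four. Its dual is therefore 4-regular, and the faces of the dual are the coins.

Every plane graph of maximum degree four can be drawn along the lines of a grid with the same faces [16]. Apply this to the dual, after subdividing any loops and parallel edges, and enclose the drawing in a square with a margin. Take the unit cells as the points of a board, and fill each with a stone of the colour of its face. The cells of a face are connected, and adjacent cells in different faces have opposite colours. So there is exactly one group for each coin.

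Replace each cell by a square block of side $2M+3$. For each edge of $\Gamma$, of width $w$ say, choose a Black block and a White block that meet along its dual edge. Along their common side, remove the Black stones in positions $3,5,\ldots,2w+1$. This disconnects no group. Each new empty point has three neighbours in the Black block and one in the White block, all occupied. We thus have the required race. ∎

*Proof of Theorem 1.1.* A race with widths $(w_e)$ leads to at most $\prod_e(w_e+1)$ width vectors, so the problem is in EXPTIME.

For hardness, recall that EXPTIME equals alternating polynomial space [5]. Fix a one-tape alternating Turing machine, with binary branching, that decides an EXPTIME-complete language in polynomial space $p(n)\geq n$. We may assume that every branch halts within $2^{O(p(n))}$ steps.

Use Minsky's simulation by counters [11]. The parts of the tape on the two sides of the head are stored as two integers, in base the size of the alphabet. One step of the machine is a bounded number of multiplications and divisions by the base, carried out with a third counter in $2^{O(p(n))}$ instructions. Let Black make the existential choices and White the universal ones, and let Black win on acceptance and White on rejection.

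This gives one fixed counter game. From an input word, we can compute in polynomial time the binary expansions of the initial counters $x$ and of a bound $T=2^{O(p(n))}$ on the length of play. By Lemma 2.1, the word is accepted if and only if Black wins with widths $\Phi(x,T)$. Lemma 2.2 gives the statement about grids. ∎

*Proof of Theorem 1.2.* For (a), consider the following counter game, started with $X=n$. If $n<2$, then White wins. Otherwise, White transfers units from $X$ to a counter $A$, one at a time, and may stop after any transfer but the first. If these transfers empty $X$, then Black wins. If not, then $2\le A<n$. The program now repeatedly subtracts $A$ from $X$, using a third counter to restore $A$, and White wins exactly when there is no remainder.

Black wins precisely when $n$ is prime. Play lasts at most $T=cn+c$ steps for some constant $c$, so the widths given by Lemma 2.1 have the form $a+nb$.

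For (b), take a deterministic counter program for which halting on input $m$ is undecidable [11]. Add a counter that starts at $n$ and is tested before each instruction. White wins if this counter is found to be zero, and Black wins if the program halts first. We may take $T=2n+2$. The widths then have the form $a(m)+nb$, where $a(m)$ is computable and $b$ is fixed. Black wins for some $n$ if and only if the program halts on $m$. ∎

In Nimstring and Strings-and-Coins, strings may also be tied to the ground. A player may cut the last string at a coin, and then takes the coin and moves again. Nimstring is lost by a player who cannot move, while Strings-and-Coins is won by taking more coins.

**Corollary 2.3.** *For each of Nimstring and Strings-and-Coins, there is a fixed graph on which deciding the winner, given the widths in binary, is EXPTIME-complete.*

*Proof.* Membership holds as before. Coins-are-Lava on a multigraph has the same winner, under normal play, as Nimstring after every coin is tied to the ground by a chain of a suitable constant length [6, Lemma 3.2]. Nimstring on a multigraph has the same winner as Strings-and-Coins after adding a disjoint cycle with more coins than the multigraph has [6, Lemma 2.3]. Neither addition depends on the widths, so Theorem 1.1 applies. ∎

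## 3 Counter games on hubs

We first simulate counter games in a setting where we are free to choose the winning condition. A *hub game* has finitely many *hubs*, each with its own ropes. A move cuts one string at a hub that still has at least two. Play ends when every hub has one string left, and the rope containing that string *survives*. A fixed function of the list of survivors, called the *referee*, then names the winner.

We say that $P$ wins *briskly* if $P$ can win without ever passing, even when $P'$ may pass at will. The passes will later stand for moves elsewhere on the board. This section proves the following.

**Lemma 3.1.** *For every counter game there are fixed hubs, ropes, and a referee, together with widths that are affine in $(x,T)$ with non-negative integer coefficients, such that if $P$ wins from $x$ within $T$ steps, then $P$ wins the hub game briskly. For $T\geq1$, the widths are positive and have an even total.*

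Our basic tool is the majority argument of [3], which we call a *vote*.

**Lemma 3.2.** *Divide the ropes at a hub into good and bad ones. Suppose that there are more good strings than bad, or that there are equally many and $P$ is to move. Then $P$ can make a good rope survive by cutting at this hub on every turn.*

*Proof.* $P$ cuts bad strings while any remain. After each such cut, the good strings outnumber the bad, so after the reply they are still at least as many. Hence the last string is good. ∎

### 3.1 Tickets

We begin by rewriting the counter game so that its only rule is that a move must be paid for. Each player owns some *purses* of tickets and has a finite list of moves. A move has a *cost*, which is a set of the mover's purses, and a *gift*, which is a set of the opponent's purses. It takes one ticket from each purse in its cost, and is legal only if this is possible. It then adds one ticket to each purse in its gift. A player with no legal move loses.

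For each counter $i$, Black has a purse $B_i$ and White has a purse $W_i$, both starting with $x_i$ tickets. For each instruction $\ell$, Black has a purse $b_\ell$, and White has purses $w_\ell$ and $w'_\ell$. These start empty, except that Black's purse for the first instruction holds one ticket. The moves are listed below in the form cost $\to$ gift.

| Instruction $\ell$ | Black's moves | White's moves |
|---|---|---|
| Add 1 to $i$ | $b_\ell\to w_\ell,W_i$ | $w_\ell\to b_{\ell'},B_i$ |
| Test $i$ (zero) | $b_\ell\to w_\ell$ | $w_\ell\to b_{\ell'}$ and $w_\ell,W_i\to\varnothing$ |
| Test $i$ (non-zero) | $b_\ell,B_i\to w'_\ell$ | $w'_\ell,W_i\to b_{\ell''}$ |
| Black chooses | $b_\ell\to w_\ell$ and $b_\ell\to w'_\ell$ | $w_\ell\to b_{\ell'}$ and $w'_\ell\to b_{\ell''}$ |
| White chooses | $b_\ell\to w_\ell$ | $w_\ell\to b_{\ell'}$ and $w_\ell\to b_{\ell''}$ |
| Black wins | $b_\ell\to\varnothing$ | none |
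| White wins | none | none |

A test instruction contributes both of its rows. Each round executes one instruction and leaves $B_i$ and $W_i$ equal to counter $i$. The only possible departure is for Black to claim that a non-zero counter is zero. Exactly in that case, White can afford $w_\ell,W_i\to\varnothing$, which leaves Black without a move. This way of testing for zero is standard in games on vector addition systems; see [1].

Thus, if $P$ wins the counter game within $T$ steps, then $P$ can win the ticket game with each player making at most $T$ moves.

We make two additions that do not affect play. By adding moves that cost a ticket from a permanently empty purse, we make the two lists of moves equally long. We then give each player two further empty purses, a first and a second *sentinel*, which occur in no cost and no gift.

### 3.2 The main hub

The whole ticket game is played at one hub. For each purse $q$, every rope at this hub is either *for* $q$ or *against* $q$. The *lead* $L_q$ is the number of strings for $q$ minus the number against it.

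Each move has a rope of width $T$. If the move belongs to the owner of $q$, then its rope is for $q$ exactly when $q$ is in its cost. If the move belongs to the other player, then its rope is against $q$ exactly when $q$ is in its gift. Suppose that $q$ lies in $c_q$ costs and $g_q$ gifts. Since the lists of moves are equally long, these ropes contribute $2T(c_q-g_q)$ to $L_q$.

We set the initial leads with *ballast* ropes. Let $z_q$ be the number of tickets in $q$. For each purse $q$ that is not a sentinel, add

- two ropes of width $z_q+Tg_q+1$, both for $q$; and
- two ropes of width $Tc_q+1$, both against $q$.

In each couple, one rope is against the two first sentinels and for every other purse besides $q$. The other rope takes the opposite side on every purse besides $q$. So a couple contributes only to $L_q$, and initially $L_q=2z_q$ for every purse, including the sentinels. Notice also that every rope other than a player's own move ropes is for at least one of that player's sentinels.

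A player makes a ticket move by cutting a string of its rope. If this changes $z_q$ by $\Delta$, then it changes $L_q$ by $2\Delta+1$ when the mover owns $q$, and by $2\Delta-1$ otherwise. So, as long as only legal ticket moves have been made,

$$
L_q=\begin{cases}
2z_q & \text{if Black is to move,}\\
2z_q+1 & \text{if White is to move and Black owns } q,\\
2z_q-1 & \text{if White is to move and White owns } q.
\end{cases}
$$

Call a purse of Black *solvent* if $L_q\ge1$, and a purse of White *solvent* if $L_q\ge0$. We will use two facts, which follow from this formula and from Lemma 3.2 respectively.

**(F1)** After a legal sequence of ticket moves, every empty purse of the player to move is insolvent, and every purse of the other player is solvent.

**(F2)** Suppose that White is to move. If $q$ is solvent, then its owner can make a rope for $q$ survive. Otherwise, the other player can make a rope against $q$ survive.

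### 3.3 Challenges

All the other hubs are *switches*, with two ropes of width one. The only cut at a switch *sets* it, permanently, to one of two values. Either player may choose either value.

The *role switch* has values Black and White. It names the *challenger* $C$, and the other player is the *defender* $D$. Every other switch has values 1 and 0, where 1 favours the challenger, whoever that turns out to be.

There are three *core* switches $a_1,a_2,a_3$, and three *banks*. Bank $j$ has a *pair* of switches $(y_{j,q},\bar y_{j,q})$ for each purse $q$, and one more switch $e_j$. We fix an order on the pairs in each bank. The referee applies the first of the following rules that names a winner.

1. If at least two core switches are 1, then $C$ wins. If none is, then $D$ wins. Otherwise, let $a_j$ be the one that is 1. The remaining rules look only at bank $j$.
2. If some pair is 11 or 00, then the first such pair decides: $C$ wins if it is 11, and $D$ wins if it is 00.
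3. If $C$ is Black and $e_j=0$, then $D$ wins.
4. Call $q$ *accused* if $y_{j,q}=1$. Then $D$ wins unless exactly one purse is accused and it belongs to $D$.
5. $D$ wins if the survivor at the main hub is for the accused purse, and $C$ wins otherwise.

Rule 1 lets the challenger avoid a bank that has been tampered with. Rule 2 makes every move of an accusation forcing, so that nobody has time to alter the main hub. Rule 3 ensures that the final vote begins with White to move.

Below, a player *must* make a move if any other move, or a pass, lets the opponent secure the verdict through the switches alone. A player whose win is secure finishes the game with arbitrary cuts.

**Lemma 3.3.** *Suppose that the role switch is set, no core switch is set, and at most one bank has been touched. If $D$ is to move and has an insolvent purse $q$, then $C$ wins briskly.*

*Proof.* $D$ must set a core switch to 0, since otherwise $C$ obtains two 1s among the three. Of the other two core switches, $C$ picks one, $a_j$, whose bank is untouched, and sets it to 1. Then $D$ must set the third to 0.

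Now $C$ goes through the pairs of bank $j$ in order, setting $y_{j,q}=1$ for the purse $q$, and $\bar y_{j,p}=1$ for each purse $p\ne q$. Each time, $D$ must set the other switch of the pair to 0. Otherwise this pair becomes 11 while all earlier pairs are mixed, and $C$ wins by rule 2. Finally, if $C$ is Black, then $C$ sets $e_j=1$.

White is now to move, the main hub is unchanged, and rule 5 applies to $q$. So $C$ wins by (F2). ∎

**Lemma 3.4.** *Suppose that the role switch is set, one core switch is 0, and no other switch is set. If $C$ is to move and every purse of $D$ is solvent, then $D$ wins briskly.*

*Proof.* We first show that $D$ wins in the following situation.

$(\ast)$ The core switches are set and select bank $j$, and $D$ is to move. At least one pair of bank $j$ is untouched, and each of its touched pairs is fully set and is not 11.

Indeed, $D$ goes through the untouched pairs in order, setting one switch of each to 0. Each time, $C$ must set the other to 1, by rule 2. So $D$ decides which of these purses are accused, and can use the last choice to make the number of accused purses different from one. No pair is 11, so $D$ wins by rule 2, 3, or 4.

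Now consider the move of $C$ in the position of the lemma. If $C$ sets a core switch to 0, then $D$ sets the third to 0 and wins.

If $C$ passes or plays outside the core, then at most one bank is touched. So $D$ can set a second core switch to 0 while leaving one whose bank is untouched. Then $C$ must set that switch to 1, and we are in $(\ast)$.

Suppose finally that $C$ sets $a_j=1$. Then $D$ sets the third core switch to 0. Whenever $C$ sets a switch in an untouched pair of bank $j$, $D$ sets the other to 0. If $C$ does anything else while an untouched pair remains, then we are in $(\ast)$. Otherwise, all the pairs become fully set, none is 11, and $C$ is to move. If $C$ is Black, then $C$ must set $e_j=1$.

White is now to move, and the main hub is unchanged. Either $D$ wins by rule 2 or 4, or rule 5 applies to a purse of $D$. That purse is solvent, so $D$ wins by (F2). ∎

*Proof of Lemma 3.1.* Use the main hub, switches, and referee described above. The widths have the required form. Their total is even, since the ropes can be grouped into couples of equal width.

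For as long as $P'$ makes legal ticket moves, $P$ follows a winning strategy for the ticket game. Each player makes at most $T$ such moves, so the ropes that $P$ needs are never empty. Eventually $P'$ has to do something else. Just before that move, (F1) tells us that all purses of $P$ are solvent, and that all empty purses of $P'$, including the sentinels, are insolvent. There are four cases.

- **$P'$ makes some other cut at the main hub.** If the rope belongs to a move of $P'$, then that move costs a ticket from an empty purse, and the rope is for that purse. Any other rope is for a sentinel of $P'$. Either way, the cut lowers the lead of an insolvent purse of $P'$, which therefore stays insolvent. Now $P$ sets the role switch to $P$ and wins by Lemma 3.3.
- **$P'$ passes or plays in a bank.** The sentinels of $P'$ are still insolvent, so again $P$ sets the role switch to $P$ and wins by Lemma 3.3.
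- **$P'$ sets the role switch to $P'$, or sets a core switch to 0.** Then $P$ makes the other of these two moves, and wins as the defender by Lemma 3.4.
- **$P'$ sets the role switch to $P$, or sets a core switch to 1.** Then $P$ makes the other of these two moves. Now $P$ is the challenger, one core switch is 1, and two are unset. So $P$ obtains a second 1 and wins by rule 1.

In no case does $P$ pass. ∎

## 4 Coins-are-Lava on a fixed planar graph

It remains to build the referee out of coins and ropes. The hub game of Section 3 meets the hypotheses of the next lemma, and composing the two affine maps proves Lemma 2.1.

**Lemma 4.1.** *Fix at least two hubs, their ropes, and a non-constant referee. There is a connected planar bipartite graph $\Gamma$ with the following property. For each play convention, there is an affine map with non-negative integer coefficients, from positive widths at the hubs to positive widths on $\Gamma$, such that if the hub widths have an even total and $P$ wins the hub game briskly, then $P$ wins the resulting game of Coins-are-Lava.*

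A small example shows how a circuit is evaluated. Take two switches $h$ and $h'$, with ropes $x,\bar x$ and $y,\bar y$. Regard a rope as True if it does not survive, and let Black win when $x\lor y$ holds. This is the majority of $x$, $y$, and the constant 1. Figure 1 shows the board.

```
                      o
                      |
                      r+
                      ║
                      r-
             ╔════════╬════════╗
 ~x+ -- h -- x+       1+       y+ -- h' -- ~y+
  ║          ║        ║        ║            ║
 ~x-         x-       1-       y-          ~y-
  |          |        |        |            |
  o          o        o        o            o
```

*Figure 1. The board for $x\lor y$, with `~x` standing for $\bar x$. Single lines are single strings. Double lines are ropes of even width, much wider at each level down.*

Black cuts the string from $h$ to $x^+$, and sets $h'$ next if White has not. Since $r^+$ has a pendant coin, Black can then cut the whole rope from $r^+$ to $r^-$. Black now wins a vote at $r^-$, so that its last string leads to $x^+$ or $1^+$. The ropes below are too wide for White to have cut through in the meantime.

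Of those five ropes, the two belonging to False inputs can be cut completely, because the switches hold their upper coins. So can the one belonging to the chosen input. The other two must each keep a string. Together with two strings at the switches, one at $r^-$, and six at pendant coins, this leaves 11. Had the vote chosen a False input, 12 would remain. The board starts with an even number of strings, so Black makes the last cut.

For a general referee we repeat this vote down a circuit, which we need to be planar. We use the crossover for Constraint Logic of Hearn and Demaine [9], with hubs making its choices. In the following gadgets, wires run upwards and are listed from left to right, and we identify True with 1.

A *fork* has an input $u$ and a new hub with three ropes $\alpha,\beta,\gamma$. Its outputs are $(u\land\alpha,\ u\land\beta)$, and the hub is drawn between the two copies of $u$. Call an outcome of the new hubs *fair* if no rope $\gamma$ survives. Under a fair outcome, a fork passes a True input to exactly one side.

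An *exchanger* forks its inputs $u$ and $v$ into $(u_1,u_2)$ and $(v_1,v_2)$. It then forks $u_2\lor v_1$ into $(m_1,m_2)$, and outputs $(u_1\lor m_1,\ m_2\lor v_2)$. Under a fair outcome it has no more True outputs than True inputs. For any inputs, some fair outcome gives the outputs $(v,u)$.

A *weak crossover* starts with the wires $(u,u,v)$. It applies an exchanger to the right two, then an exchanger to the left two, and finally an AND gate to the right two. Some fair outcome gives the outputs $(v,u)$. Under every fair outcome, the outputs $(p,q)$ satisfy
$$p+2q\le 2u+v.$$

A *crossover* starts with the wires $(u,v,v)$. A weak crossover on the left two gives $(p_1,q_1,v)$, and another on the right two gives $(p_1,p_2,q_2)$. The outputs are $(p_1\land p_2,\ q_2)$, and some fair outcome makes them $(v,u)$. Under every fair outcome, the inequality gives $q_2\le q_1\le u$. Moreover, if $v=0$ and $p_2=1$, then $q_1=1$ and hence $p_1=0$. So the outputs never exceed $(v,u)$.

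*Proof of Lemma 4.1.* We first construct the circuit. Give each rope an input node, which is True when the rope does not survive. Black wins exactly when every list of survivors on which the referee names White contains a True rope. Write this condition as a circuit of two-input AND and OR gates.

Draw the hubs at the bottom, each joined to its input nodes, with all wires running upwards and crossing only in pairs. Replace every crossing by a crossover. The new drawing, including all of the hubs, is planar. By monotonicity, the new output is at most the old one under every fair outcome. Choosing the fork outcomes from the bottom upwards, we can also make the two outputs equal.

Give each AND gate a private constant False input, and each OR gate a private constant True input. Every gate now takes the majority value of its three *children*. Let $r$ be the output gate.

Next we construct $\Gamma$. It has a coin for each hub, including the hubs of the forks. For each node $v$ of the circuit, it has an upper coin $v^+$ and a lower coin $v^-$, joined by a rope called the *stem* of $v$. The remaining edges are as follows.

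- Each rope of a hub joins that hub to the upper coin of its input node.
- For each child $v$ of a gate $g$, a rope called a *branch* joins $g^-$ to $v^+$.
- An *anchor* is a single string leading to a new pendant coin. We attach one to $r^+$, one to $v^-$ for every input $v$ (constants included), and one to $v^+$ for every constant False input $v$.

The graph is connected. It is planar because, at each gate, the wires from its children arrive from below and all other wires leave upwards. It is bipartite, with the upper coins and the pendant neighbours of the lower coins forming one partite set.

The ropes of the original hubs keep their widths, which have an even total $N$. We arrange the other ropes, apart from the anchors, into *batches*. First come the forks, each giving a batch of three ropes. Then we list the nodes so that every gate precedes its children. Each node gives one batch consisting of its stem, followed, if it is a gate, by one consisting of its three branches. Every rope in batch $i\ge1$ has width $4^iN$.

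$P$ plays in stages, cutting at the original hubs in stage 0 and in batch $i$ in stage $i$. Before beginning stage $i+1$, $P$ has made at most
$$N+3(4+\cdots+4^i)N=(4^{i+1}-3)N$$
cuts. The opponent has made at most one more, and so fewer than $4^{i+1}N$. This has two consequences. First, throughout a stage, every rope in a later batch is non-empty. Second, when $P$ begins a batch of three ropes, any two of them together outnumber the third.

In stage 0, $P$ follows the brisk winning strategy, treating any cut elsewhere as a pass. The far ends of the hub ropes still have their stems, so the legal cuts at the hubs are exactly those of the hub game. Call True the *desired* value if $P$ is Black, and False if $P$ is White. After stage 0, the original circuit has the desired value.

At each fork, Lemma 3.2 lets $P$ restrict the survivor to any two ropes. If $P$ is White, then $P$ excludes $\gamma$ each time. The outcome is fair, and so $r$ is False. If $P$ is Black, then $P$ picks a fair outcome that makes $r$ True, and at each fork allows only that outcome's rope and $\gamma$. Should $\gamma$ survive, both $\alpha$ and $\beta$ are True, so $r$ is still True by monotonicity. In both cases $r$ has the desired value.

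Now suppose that $P$ reaches the stem of a node $v$. The other ropes at $v^+$ are anchors or belong to earlier stages. Any string left in them is the last one at its other end, and so can never be cut. Call $v$ *held* if there is such a string. If $v$ is held, then $P$ cuts the whole stem. If not, then $P$ cuts it down to one string, which is the last at $v^+$. These cuts are legal because $v^-$ still has its branches or its anchor.

If $v$ is a gate, then $P$ turns to its branches, whose far ends still have their stems. If $v$ is not held, then $v^-$ keeps its stem string, and $P$ cuts all three branches completely. If $v$ is held, then the branches are the only ropes left at $v^-$. Inductively, a held gate has the desired value, and so two of its children do. By Lemma 3.2, $P$ makes the branch to one of these two survive. The induction is valid because $r$ has the desired value, and any other gate can be held only by a surviving branch.

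The surviving branches therefore trace a single path from $r$ to an input $v^*$ with the desired value. After the last stage no cut is possible. There remains one string for each hub, one for each gate (in its stem or a branch), one for each anchor, and one for each input that is not held.

The inputs that are not held are precisely the True inputs other than $v^*$. The number of True inputs does not depend on the play, since exactly one rope survives at each hub. So there is a constant $K$, depending only on the construction, such that $K-1$ strings remain if $P$ is Black, and $K$ remain if $P$ is White.

Apart from the $A$ anchor strings, the board starts with an even number of strings. We may increase $A$ by one by doubling the anchor at the lower coin of some input. Exactly one of those two strings is then cut before play ends, and nothing else in the argument changes.

For normal play, make $A-K$ even. The number of cuts is then odd exactly when $P$ is Black, so $P$ makes the last cut. For misère play, make $A-K$ odd, so that $P'$ makes the last cut. In both cases $P$ wins. ∎
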